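\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sign}{sign}
\newcommand{\BigO}{\mathcal O}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bc}{\mathbf c}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\hx}{\hat{\mathbf x}}

\title{Learning Predictions for Bipartite Matching:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khodak, Balcan, Talwalkar, and Vassilvitskii showed that real-valued dual predictions speed up minimum-weight bipartite matching, and that they can be learned from $\BigO((Cn/\varepsilon)^2\log\frac1\delta)$ samples, or online with regret $Cn\sqrt{2T}$.
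Their proof invokes an earlier analysis of warm starts and a martingale-based online-to-batch conversion.
We give a short proof of all three guarantees that needs neither.
It has two steps:
(1)~make the prediction feasible by discarding both endpoints of each violated edge, which at most doubles the number of wrong coordinates, and
(2)~learn the prediction by taking medians, whose error is controlled by an average of failed majority votes.
Apart from the textbook Hopcroft--Karp and Dijkstra algorithms, the only tools are the inequalities of Jensen and Markov.
\end{abstract}

\section{Introduction}\label{sec:intro}

An algorithm with predictions is useful when accurate predictions lower its cost and such predictions can be learned from past instances.
\citet{khodak} proposed establishing both properties by bounding the cost by a simple function $U$ of the prediction and then minimizing $U$ with online learning.
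Their central result \citep[Theorem~3.1]{khodak} carries this out for minimum-weight perfect matching on a bipartite graph with $n$ vertices, $m$ edges, and costs at most $C$.
There $U$ is the $\ell_1$-distance from the prediction to an optimal dual, and the theorem bounds the runtime, the sample complexity, and the regret.

The regret bound is a two-line calculation.
The work lies in the other two guarantees, which are derived from the results listed in Table~\ref{tab:summary}.
We replace those results by direct arguments:
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item {\bf Runtime:}
We count the wrong coordinates of the dual and ignore how wrong they are.
The feasibility repair can then be crude, so it needs no auxiliary linear program or approximation guarantee.
The same count gives the prediction-dependent and the worst-case runtime at once.
\item {\bf Sample complexity:}
A median falls on the wrong side of a threshold only if at least half of the samples do.
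We bound the chance of this by counting outcomes, and then average over thresholds and coordinates.
The argument uses no regret bound, martingale, or uniform convergence, and it does not require the optimal duals to be bounded by $C$.
\end{enumerate}
For the regret we write out the standard calculation, which we do not claim to simplify.

\begin{table}[t]
\caption{Ingredients of the original proof, including those of the results it cites, and of ours. Both also use the Hopcroft--Karp algorithm and the classical Hungarian method.}
\label{tab:summary}
\centering\small
\begin{tabular}{p{0.11\linewidth}p{0.48\linewidth}p{0.31\linewidth}}
\toprule
Guarantee & Original proof \citep{khodak,dinitz,cbcg} & This proof\\
\midrule
Runtime & $\ell_1$ rounding inequality; 2-approximation of a covering LP, certified by its dual; progress of the dual objective; separate worst-case analysis & Count the wrong coordinates (Claim~\ref{clm:reset})\\
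\midrule
Sample complexity & Regret bound; Jensen for the averaged iterate; Azuma for the learner; Hoeffding for the comparator & Count outcomes of $T$ coin flips; Jensen; Markov (Lemma~\ref{lem:median})\\
\midrule
Regret & Telescoping sum in $\R^n$ & The same sum in $\R$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}\label{sec:related}

\citet{dinitz} introduced learned duals for matching and proved the runtime bound for integer predictions.
The algorithmic work closest to ours is that of \citet{chen}.
Starting from a {\em feasible} dual, they compute one maximum matching of the tight edges and bound the number of remaining augmentations by the number of wrong coordinates.
We use this idea, and the sharper runtime it yields should be credited to them.
What we add is that the same error measure makes the feasibility step nearly trivial.
Our repair adapts the maximal-matching heuristic for vertex cover, usually attributed to Gavril and Yannakakis.
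\citet{so22,so23} take a different route, which gives bounds in the $\ell_\infty$-error.
Their repair, a uniform shift, is also simple, but their iteration count rests on a convergence theorem for L-convex minimization \citep{ms}, and their worst-case bound comes from running a second algorithm in parallel.

On the learning side, \citet{so22,so23} follow \citet{khodak} in combining online gradient descent \citep{zinkevich} with online-to-batch conversion \citep{cbcg}.
The coordinate-wise median is the empirical risk minimizer, and was used as such by \citet{dinitz} and, for flows, by \citet{davies}.
The pseudo-dimension analysis in \citep{dinitz} needs $\BigO((Cn/\varepsilon)^2(n\log n+\log\frac1\delta))$ samples.
Our proof shows that the $n\log n$ term can be removed without changing the estimator.

In one dimension the learning problem is a case of the data-driven newsvendor problem, for which high-probability bounds go back to \citet{levi}.
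The integral over thresholds that we start from was used by \citet{lin} and \citet{chenma} to bound the expected excess loss; for additive high-probability bounds the latter use the Dvoretzky--Kiefer--Wolfowitz inequality.
We combine this integral with two other familiar devices, the Chernoff--Bhattacharyya bound for a majority vote and the convexity of sub-Gaussian moments, to treat all $n$ dependent coordinates at once.
Each is derived where it is used.

\section{Two-step proof for bipartite matching}\label{sec:matching}

{\bf Bipartite matching:}
Fix a bipartite graph with vertex set $[n]$ and $m$ edges that has a perfect matching, so that $m\ge n/2$.
Given costs $\bc\in\Z_{\ge0}^m$, the {\bf min-weight perfect matching} (MWPM) problem is to find a perfect matching $M$ minimizing $\bc(M)=\sum_{e\in M}\bc_{[e]}$.
Under a dual $\by\in\R^n$ the edge $ij$ has {\bf slack} $\bc_{[ij]}-\by_{[i]}-\by_{[j]}$.
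An edge is {\bf tight} if its slack is zero and {\bf violated} if it is negative, and $\by$ is {\bf feasible} if no edge is violated.
Every perfect matching $M$ satisfies
\begin{equation}\label{eq:slack}
\bc(M)=\sum_{i=1}^n\by_{[i]}+(\text{total slack of $M$ under $\by$}),
\end{equation}
so a perfect matching that is tight under a feasible dual is optimal.
As in \citep{khodak}, $\bx^*(\bc)\in\Z^n$ is the optimal dual associated with $\bc$, i.e.\ the feasible dual of maximum coordinate sum returned by a fixed polynomial-time solver.
The error of a prediction $\bx\in\R^n$ is $U(\bx)=\|\bx-\bx^*(\bc)\|_1$.

We use two classical subroutines, neither of which involves predictions.
The {\bf Hopcroft--Karp algorithm} finds a maximum-cardinality bipartite matching in time $\BigO(m\sqrt n)$ \citep{hk}.
A {\bf Hungarian phase} takes a feasible dual with a tight matching that is not perfect and, in time $\BigO(m\log n)$, returns a feasible dual with a tight matching that has one more edge.
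Appendix~\ref{app:phase} recalls its proof.

\begin{algorithm}[t]
\DontPrintSemicolon
round each entry of $\bx$ to a nearest integer to get $\by$, and set $B\gets\|\by\|_\infty$\;
\For{each edge $ij$ in turn}{
  \lIf{$\by_{[i]}+\by_{[j]}>\bc_{[ij]}$}{reset both $\by_{[i]}$ and $\by_{[j]}$ to $-B$}
}
find a maximum matching $M$ of the tight edges using Hopcroft--Karp\;
apply Hungarian phases to $(\by,M)$ until $M$ is perfect, and return $M$\;
\caption{MWPM with a prediction $\bx\in\R^n$.}\label{alg:match}
\end{algorithm}

\medskip\noindent
{\bf Step 1 - Counting wrong coordinates:}
A violated edge shows that one of its endpoints was mispredicted.
Algorithm~\ref{alg:match} does not try to find out which one, and gives up on both.

\begin{claim}\label{clm:reset}
After the for-loop of Algorithm~\ref{alg:match}, the dual $\by$ is feasible and differs from $\bx^*=\bx^*(\bc)$ in at most $4U(\bx)$ coordinates.
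\end{claim}
\begin{proof}
Let $W$ be the set of coordinates where the rounded vector differs from $\bx^*$.
Since $\bx^*$ is integral, each $i\in W$ has $|\bx_{[i]}-\bx^*_{[i]}|\ge1/2$, so $|W|\le2U(\bx)$.

Entries of $\by$ never increase, and an edge with a reset endpoint is never violated because its endpoints sum to at most $-B+B=0$.
Hence the final $\by$ is feasible, and the edges that trigger resets are vertex-disjoint and violated by the rounded vector itself.
Each of them meets $W$, because $\bx^*$ is feasible.
So at most $|W|$ vertices outside $W$ are reset, leaving at most $2|W|$ wrong coordinates.
\end{proof}

\noindent
{\bf Step 2 - Learning by majority vote:}
This step uses nothing about matchings.
Let $C>0$, and let $\Pi$ map a real number to the nearest point of $[-C,C]$.

\begin{lemma}\label{lem:median}
Let $\bz\in\R^n$ be a finitely supported random vector and let $\ell(\bx)=\E\|\bx-\bz\|_1$.
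Given $T$ independent copies of $\bz$, form $\hx$ by taking a median in each coordinate and applying $\Pi$.
Then for every $\varepsilon>0$,
$$\Pr\Big\{\ell(\hx)>\min_{\|\bx\|_\infty\le C}\ell(\bx)+\varepsilon\Big\}\le2\exp\Big(-\frac{T\varepsilon^2}{8C^2n^2}\Big).$$
\end{lemma}
\begin{proof}
The piecewise-linear function $u\mapsto\E|u-\bz_{[i]}|$ has right derivative $g_i(u)=\Pr\{\bz_{[i]}\le u\}-\Pr\{\bz_{[i]}>u\}$.
Call a pair $(i,u)\in[n]\times[-C,C]$ {\em bad} if $g_i(u)(\hx_{[i]}-u)>0$, i.e.\ if $\hx_{[i]}$ lies strictly on the less likely side of $u$.
Set $h(i,u)=|g_i(u)|$ on bad pairs and $h(i,u)=0$ otherwise, and let $\bar h$ be the uniform average of $h$ over $[n]\times[-C,C]$.
For any $\bx\in[-C,C]^n$ only bad pairs contribute positively to the following oriented integrals, so
\begin{equation}\label{eq:excess}
\ell(\hx)-\ell(\bx)=\sum_{i=1}^n\int_{\bx_{[i]}}^{\hx_{[i]}}g_i(u)\,du\le2Cn\,\bar h.
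\end{equation}

Fix $(i,u)$ and put $\gamma=|g_i(u)|$, so that the two sides of $u$ have probabilities $\frac{1\pm\gamma}2$.
If the pair is bad then, as $|u|\le C$, the median was on the less likely side before $\Pi$ was applied, and hence so are at least half of the samples.
There are at most $2^T$ such assignments of samples to sides, each of probability at most $(\frac{1-\gamma}2\cdot\frac{1+\gamma}2)^{T/2}$.
The pair is therefore bad with probability at most $(1-\gamma^2)^{T/2}\le e^{-T\gamma^2/2}$, which gives
$$\E\,e^{Th(i,u)^2/2}\le1+e^{-T\gamma^2/2}\,e^{T\gamma^2/2}=2.$$
Averaging over $(i,u)$ and using the convexity of $a\mapsto e^{Ta^2/2}$ yields $\E\,e^{T\bar h^2/2}\le2$.
By Markov's inequality $\Pr\{\bar h>\frac\varepsilon{2Cn}\}\le2e^{-T\varepsilon^2/(8C^2n^2)}$, and \eqref{eq:excess} finishes the proof.
\end{proof}

We can now prove \citep[Theorem~3.1]{khodak}, with explicit constants in the learning guarantees.

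\begin{theorem}\label{thm:matching}
The following hold for a fixed bipartite graph as above, with $n\ge3$ vertices and $m$ edges.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Given any $\bc\in\Z_{\ge0}^m$ and $\bx\in\R^n$, Algorithm~\ref{alg:match} solves MWPM in time
$$\BigO\big(m\sqrt n+m\min\{U(\bx),n\}\log n\big)\le\tilde\BigO\big(m\sqrt n\min\{1+U(\bx),\sqrt n\}\big).$$
\item Let $\varepsilon>0$, let $\delta\in(0,1)$, and let $\D$ be any distribution on integer cost vectors with $\|\bc\|_\infty\le C$.
From $\lceil8(Cn/\varepsilon)^2\log\frac2\delta\rceil$ samples one can compute in polynomial time a vector $\hx$ that with probability at least $1-\delta$ satisfies
$$\E_{\bc\sim\D}\|\hx-\bx^*(\bc)\|_1\le\min_{\|\bx\|_\infty\le C}\E_{\bc\sim\D}\|\bx-\bx^*(\bc)\|_1+\varepsilon.$$
\item On every sequence $\bc_1,\dots,\bc_T$ of cost vectors, projected online gradient descent (OGD) over $[-C,C]^n$, started at the origin with step-size $\alpha=C/\sqrt T$, plays $\bx_1,\dots,\bx_T$ such that
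$$\max_{\|\bx\|_\infty\le C}\sum_{t=1}^T\big(\|\bx_t-\bx^*(\bc_t)\|_1-\|\bx-\bx^*(\bc_t)\|_1\big)\le Cn\sqrt T\le Cn\sqrt{2T}.$$
\end{enumerate}
\end{theorem}
\begin{proof}
{\em Runtime.}
The algorithm ends with a perfect matching $M^*$ that is tight under a feasible dual, so $M^*$ is optimal.
The coordinate sum of $\bx^*(\bc)$ is at least that of this dual, so by \eqref{eq:slack} $M^*$ is also tight under $\bx^*(\bc)$.
Each wrong coordinate in Claim~\ref{clm:reset} affects one edge of $M^*$, so all but at most $4U(\bx)$ of its edges are tight when Hopcroft--Karp is called.
At most $\min\{4U(\bx),n/2\}$ Hungarian phases therefore follow.
Rounding and resetting take time $\BigO(m)$.

{\em Sample complexity.}
Compute $\bx^*(\bc)$ for each sample and apply Lemma~\ref{lem:median} with $\bz=\bx^*(\bc)$.

{\em Regret.}
We follow \citet{zinkevich}.
Fix a coordinate and write $x_t$, $z_t$, and $x$ for the corresponding entries of $\bx_t$, $\bx^*(\bc_t)$, and $\bx$.
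OGD sets $x_{t+1}=\Pi(x_t-\alpha\sigma_t)$, where $\sigma_t=\sign(x_t-z_t)$.
Since $\Pi$ does not increase the distance to $x$, we have $(x_{t+1}-x)^2\le(x_t-x)^2-2\alpha\sigma_t(x_t-x)+\alpha^2$, and so
$$|x_t-z_t|-|x-z_t|\le\sigma_t(x_t-x)\le\frac{(x_t-x)^2-(x_{t+1}-x)^2}{2\alpha}+\frac\alpha2.$$
The sum over $t$ is at most $\frac{C^2}{2\alpha}+\frac{\alpha T}2=C\sqrt T$, and there are $n$ coordinates.
\end{proof}

The statement in \citep{khodak} has $U(\bx)$ in place of $1+U(\bx)$ and $\log\frac1\delta$ in place of $\log\frac2\delta$, both inside asymptotic notation.
These are the usual abbreviations, exact up to a factor of two for $U(\bx)\ge1$ and $\delta\le1/2$.
The original proof has the same terms: it computes a maximum matching even when $U(\bx)=0$, and its online-to-batch bound contains $\log\frac2\delta$.

The original proof also treats the optimal duals as lying in $[-C,C]^n$, which does not follow from $\|\bc\|_\infty\le C$.
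On a path with costs $C,0,C,\dots,0,C$, every optimal dual drops by at least $C$ from each odd vertex to the next, and so has an entry of magnitude $\Omega(Cn)$.
One can mend that argument by clipping the duals.
Ours needs no change, since it never bounds $\bx^*(\bc)$.

\section{Conclusion and future work}

The guarantees of \citet{khodak} for learned duals follow from a count of wrong coordinates, a count of coin-flip outcomes, and a telescoping sum.
Lemma~\ref{lem:median} applies to any algorithm whose cost is governed by the $\ell_1$-error of a fixed prediction in a box.
It does rely on the loss splitting across coordinates, so it does not replace online-to-batch conversion in the other settings of \citep{khodak}, such as page migration or linear predictors.
Finding equally direct arguments there is a natural next step.

\appendix
\section{The Hungarian phase}\label{app:phase}

This is the textbook shortest-path step of the Hungarian method \citep{ek,tomizawa}.

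\begin{lemma}
Suppose the graph has a perfect matching, $\by$ is feasible, and $M$ is a tight matching that is not perfect.
Then a feasible dual with a tight matching of size $|M|+1$ can be found in time $\BigO(m\log n)$.
\end{lemma}
\begin{proof}
Let $L$ and $R$ be the sides of the graph.
Direct each edge from $L$ to $R$, with its slack as its length, and add a reverse arc of length zero for each edge of $M$.
Dijkstra's algorithm finds the distances $d$ from the set of unmatched vertices of $L$ in time $\BigO(m\log n)$.
Some unmatched vertex of $R$ is reachable, since the symmetric difference of $M$ and a perfect matching contains an augmenting path.
Let $P$ be a shortest simple path to such a vertex.
It is an augmenting path, because it can return to $L$ only along $M$ and cannot reuse an edge.

Let $\lambda$ be the length of $P$ and put $\pi=\min\{d,\lambda\}$.
Subtract $\pi$ from $\by$ on $L$ and add it on $R$.
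An edge $ij$ with $i\in L$ and old slack $s\ge0$ now has slack $s+\pi(i)-\pi(j)$, which is nonnegative because $d(j)\le d(i)+s$.
The new slack is zero on $M$, where $s=0$ and $d(i)=d(j)$.
It is also zero on $P\setminus M$, where $\pi=d$ and $d(j)=d(i)+s$.
So the symmetric difference of $M$ and $P$ is the required matching.
\end{proof}

\end{document}
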